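# Stochastic approximation without a Lyapunov function: a two-sided Kesten rule that converges for every inward-pointing Lipschitz field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional stochastic approximation converges when the field has a Lyapunov function. Without one, it can be trapped by a limit cycle. We show that, for nondegenerate noise, a Kesten-type rule removes the need for this hypothesis. In this rule the scalar product of the last two observations moves the step up or down.

For every Lipschitz field satisfying the boundary condition of Brouwer's theorem, the iterates converge in probability to the set of zeros, even if all zeros are unstable. If some zero is stable, the convergence is almost sure, and a suitable choice of parameters gives the usual asymptotic normality. No rule with nonnegative scalar steps converges almost surely for all such fields.

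When blocks of coordinates keep separate counters, convergence still holds along a set of times of density one.

## 1. Introduction and problem statement

Let $K\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin. A field $\varphi:K\to\mathbb R^n$ can be evaluated only with noise, and one of its zeros is wanted. We study, for $t=1,2,\dots$, the recursion

$$x_t=\Pi\big(x_{t-1}-\gamma(s_{t-1})\,y_t\big),\tag{1}$$

$$s_t=\big(s_{t-1}+\delta(s_{t-1})-\langle y_t,y_{t-1}\rangle\big)^+,\tag{2}$$

where

- $y_t=\varphi(x_{t-1})+\xi_t$ is the observation at time $t$, and $y_0=0$;
- $\Pi$ is the Euclidean projection onto $K$;
- $s_t$ is the *counter*, $\gamma$ the *step* and $\delta$ the *margin*;
- $x_0\in K$ and $s_0\ge0$ are arbitrary and deterministic.

We make three groups of assumptions throughout.

**Assumptions B1**

1. The field $\varphi$ is Lipschitz, with constant $L$.
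2. $\langle x,\varphi(x)\rangle>0$ when $|x|=R$. That is, the direction of motion $-\varphi$ points inward.

By Brouwer's theorem, $Z=\{x:\varphi(x)=0\}$ is not empty. We call $z\in Z$ *stable* if $\varphi'(z)$ exists and all its eigenvalues have positive real part.

**Assumptions B2**

1. $(\xi_t)$ is a martingale difference sequence for a filtration $(\mathcal F_t)$.
2. For every $\alpha\ge1$, $\mathrm E[|\xi_t|^\alpha\mid\mathcal F_{t-1}]$ is bounded by a constant.
3. For every $r$ there is $c_r>0$ such that $\mathrm P(\xi_t\in A\mid\mathcal F_{t-1})\ge c_r\operatorname{vol}(A)$ for all Borel $A\subset\{|\xi|\le r\}$.

Condition B2.3 can be enforced by adding an independent Gaussian vector to each observation. We call the noise *i.i.d.* if the $\xi_t$ have a common law and each is independent of $\mathcal F_{t-1}$.

**Assumption B3**

For some $a>0$, $p>1$ and $p-1<q\le p$,

$$\gamma(s)=\frac{a}{(1+s)\log^p(e+s)},\qquad \delta(s)=\frac1{\log^q(e+s)}.$$

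These parameters need not be related to the field or the noise. One may take $a=1$, $p=3/2$, $q=1$.

**Comment 1.** Kesten [13] proposed to advance the index of the Robbins–Monro step [22] only when two successive observations disagree in sign. Delyon and Juditsky [6] treated several dimensions. Plakhov and Cruz [20] for $n=1$, and Cruz [5] for all $n$, let the counter move in both directions. Their increment is $u(-\langle y_t,y_{t-1}\rangle)$, where $u$ is bounded and increasing and has positive mean under pure noise. Rule (2) uses a linear $u$, as in Pflug's statistic [19, 18], and lets this mean tend to zero.

The convergence and normality theorems of [5] assume a global Lyapunov function, as has been usual since Blum [3]. In that setting deterministic steps converge as well. This leaves open whether letting the step grow allows the algorithm to solve any new problem.

For general fields, the known results on decreasing steps are negative. The iterates converge with positive probability to attracting cycles [2], and they avoid unstable zeros [17]. Hsieh, Mertikopoulos and Cevher [12] showed that extragradient and optimistic methods fail in the same way.

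**Theorem 1.** *Let $q<p$.*

*(a) If the noise is i.i.d., then $\operatorname{dist}(x_t,Z)\to0$ in probability.*

*(b) For all $\epsilon,\eta>0$, almost surely, $\#\{t\le T:\operatorname{dist}(x_t,Z)>\epsilon\}=O(T^\eta)$.*

**Theorem 2.** *If $\varphi$ has at least one stable zero, then $\operatorname{dist}(x_t,Z)\to0$ almost surely. Each stable zero is the limit of $x_t$ with positive probability.*

**Theorem 3.** *Let $q=p$, and let the noise be i.i.d. with covariance $S_\xi$. Let $z$ be a stable zero such that all eigenvalues of $A=a\varphi'(z)$ have real part greater than $1/2$. Then, conditionally on $\{x_t\to z\}$,*

$$\sqrt t\,(x_t-z)\xrightarrow{d}\mathrm N(0,V),\qquad (A-\tfrac12I)V+V(A-\tfrac12I)^T=a^2S_\xi .$$

*If $z$ is the only zero, the conditioning event has probability one.*

Thus both conclusions of [5] hold with a condition at one point in place of the Lyapunov function. The field may have any number of attracting cycles or strange attractors. For instance, Theorem 2 covers Example 5.2 of [12] on a large disc, where limit cycles shield a stable solution.

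**Comment 2.** The following informal description explains B3. When the step is small, the mean increment of the counter is close to $\delta(s)-|\varphi(x)|^2$. Assumption B3 gives

$$\int_0^\infty\gamma(s)\,ds<\infty,\qquad \int_0^\infty\frac{\gamma(s)}{\delta(s)}\,ds=\infty .$$

The first relation is the opposite of the one required in [5]. Away from $Z$, it lets the counter fall from any height while the iterate hardly moves. The second says that the steps have infinite sum while the counter climbs, so a stable zero is reached exactly. For $q<p$ this sum is only $o(\log t)$, and even a repelling zero holds the iterate for a time of infinite mean.

The counter need not be shared by all coordinates. Write $x=(x^1,\dots,x^N)$ in blocks, and let $K$ be a product of $N$ balls of radius $R$. Read B1.2 as $\langle x^i,\varphi^i(x)\rangle>0$ when $|x^i|=R$. Let each block run the algorithm on its own observations:

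$$x^i_t=\Pi\big(x^i_{t-1}-\gamma(s^i_{t-1})y^i_t\big),\qquad s^i_t=\big(s^i_{t-1}+\delta(s^i_{t-1})-\langle y^i_t,y^i_{t-1}\rangle\big)^+.\tag{3}$$

**Theorem 4.** *Let $q<p$. For every $N$, algorithm (3) satisfies*

$$\frac1T\sum_{t<T}|\varphi(x_t)|^2\to0\quad\text{almost surely.}$$

*Equivalently, almost surely $\operatorname{dist}(x_t,Z)\to0$ along a set of times of density one.*

**Comment 3.** Consider a game with compact convex strategy sets, in which each payoff is concave in the player's own strategy and has a Lipschitz own-gradient $v^i$. Let player $i$ play the projection $\pi^i$ of $x^i$ onto its strategy set. Take for $\varphi$ the normal map [24], $\varphi^i(x)=x^i-\pi^i-v^i(\pi)$. Then B1 holds for large $R$. At a zero, $v^i(\pi)$ is an outward normal at $\pi^i$, so $\pi$ is a Nash equilibrium.

By Theorem 4, players who see only their own noisy gradients approach the Nash set along a set of times of density one, in every such game. Continuous deterministic dynamics without memory cannot converge to the Nash set in all games [14].

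The last theorem shows that Theorem 1 cannot be improved to almost sure convergence, whatever the step rule. Identify $\mathbb R^2$ with $\mathbb C$, let $R=2$ and $\omega>0$, and set

$$\varphi(x)=\omega\big(\mathrm i\,x+(|x|-1)^+x\big).$$

This field satisfies B1, and $Z=\{0\}$.

**Theorem 5.** *Take this field, i.i.d. standard Gaussian noise and $x_0\ne0$. In (1), replace $\gamma(s_t)$ by any adapted sequence $\gamma_t\ge0$. Then $\mathrm P(x_t\to0)=0$. On the event $\{\sum\gamma_t^2<\infty\}$, $|x_t|$ converges almost surely to a positive limit.*

For each rule of [5] and small $\omega$, the counter grows linearly, so the last statement applies to it.

**Comment 4.** Several earlier ideas are related to ours.

- Staying while a test is passed, and searching at random otherwise, is the principle of regret testing. It was introduced by Foster and Young [8] for two players and extended by Germano and Lugosi [9] to generic finite games. Those procedures need only realized payoffs, and they restart explicitly.
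- Bowling and Veloso [4] obtain convergence in $2\times2$ games by varying the learning rate.
- Shugart and Altschuler [25] use negative steps for convex-concave problems.
- In dimension one, the multiplicative rule of [21] freezes the iterate near a zero, though not necessarily at it.

A grid search can of course locate a zero. What is new here, to our knowledge, is that recursion (1) itself does so, through its scalar step alone. Our assumptions on the noise are stronger than those of [5], and we use a projection. The results are asymptotic. Even with exact evaluations, the worst-case cost of the problem is exponential in $n$ [11].

## 2. Proof of convergence in density

This section proves Theorem 4 and provides the estimates used later. Its final counting argument is in the spirit of [8]. We work with (3), of which (1)–(2) is the case $N=1$.

Write $\underline s_t=\min_is^i_t$, and $x^J=(x^i)_{i\in J}$ for a set $J$ of blocks. The letters $C,c$ denote positive constants that do not depend on $t$, $m$ or the state. Probabilities "at time $t$" are conditional on $\mathcal F_t$. Such statements extend to stopping times by splitting according to their values. The facts S1–S6 are stated in Section 7.

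**Lemma 1.** *There is $r_0>0$ such that $\varphi^i(z)=0$ implies $|z^i|\le R-r_0$. For each nonempty $J$ and each $x\in K$ there is $z\in K$, a Borel function of $x$, with $\varphi^J(z)=0$ and $z^{J^c}=x^{J^c}$.*

*Proof.* The first claim follows from B1.2 and compactness.

For the second, fix the blocks outside $J$ and take a fixed point of $z^J\mapsto(\Pi(z^i-\varphi^i(z)))_{i\in J}$. If $|z^i|=R$ for some $i\in J$, then $\varphi^i(z)$ is a nonpositive multiple of $z^i$, contradicting B1.2. Hence $\varphi^J(z)=0$. The solution sets are compact and have closed graph, so their lexicographic minimum is Borel. □

Substituting $y_k=\varphi(x_{k-1})+\xi_k$ gives the identity

$$\langle y^i_k,y^i_{k-1}\rangle=|\varphi^i(x_{k-1})|^2+\mu^i_k+b^i_{k-1}-b^i_k+h^i_k,\tag{4}$$

where

$$\mu^i_k=\langle\xi^i_k,\,y^i_{k-1}+\varphi^i(x_{k-1})\rangle,\quad b^i_k=\langle\varphi^i(x_k),y^i_k\rangle,\quad h^i_k=\langle\varphi^i(x_k)-\varphi^i(x_{k-1}),y^i_k\rangle .$$

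The $\mu^i_k$ are martingale differences. Also $|b^i_k|\le C|y_k|$ and $|h^i_k|\le L\gamma(\underline s_{k-1})|y_k|^2$.

Let $C_0-1$ be a bound for $\mathrm E[|y_k|^2\mid\mathcal F_{k-1}]$. Call a window $[t,t+m]$ *good* if $|y_t|\le2m^{1/4}$ and, for all $t<k\le t+m$ and all $i$,

$$|y_k|\le m^{1/4},\qquad \sum_{j=t+1}^k|y_j|^2\le C_0m,\qquad \Big|\sum_{j=t+1}^k\mu^i_j\Big|\le m^{3/4},$$

$$\Big|\sum_{j=t+1}^k\min\{\gamma(s^i_{j-1}),m^{-7/8}\}\,\xi^i_j\Big|\le m^{-1/4}.$$

**Lemma 2.** *(i) For each $\beta>0$, the window $[t,t+m]$ fails to be good with probability at most $C_\beta m^{-\beta}$. The same bound holds conditionally on $\mathcal F_t$ when $|y_t|\le2m^{1/4}$.*

*(ii) Let $m$ be large and the window good. Within it, each counter changes by at most $3\sqrt m$ per step. If $t\le j<k\le t+m$ and $\underline s_l\ge m^{9/10}$ for $j\le l<k$, then $\gamma(\underline s_l)\le m^{-7/8}$ for these $l$, and*

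$$\Big|s^i_k-s^i_j-\sum_{l=j}^{k-1}\big(\delta(s^i_l)-|\varphi^i(x_l)|^2\big)\Big|\le3m^{3/4}.\tag{5}$$

*Proof.* (i) Condition on $\mathcal F_t$, with $|y_t|\le2m^{1/4}$. In every $L^\alpha$, the term $\mu^i_{t+1}$ is $O(m^{1/4})$ and the later ones are $O(1)$. By S1, the maximal partial sums of the $\mu^i_j$ and of the centred $|y_j|^2$ are $O(m^{1/2})$ in $L^\alpha$. That of the weighted noise is $O(m^{-3/8})$. Apply Markov's inequality with large $\alpha$ to these maxima and to each $|y_k|$. For the unconditional bound, apply it to $|y_t|$ too.

(ii) The increment in (3), before taking the positive part, is at most $1+2\sqrt m$ in absolute value. Above the level $m^{9/10}$ the positive part is therefore inactive. Summing (4) gives an error of at most $2m^{3/4}+Cm^{1/4}+LC_0m^{1/8}$. □

Fix a nonempty $J$ and a point $z$ with $\varphi^J(z)=0$. Put

$$d_k=|x^J_k-z^J|,\qquad g_m=\gamma(m\delta(m))\sim\frac a{m\log^{p-q}m},\qquad \rho_m=g_m\sqrt m .$$

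We use the following conditions at time $t$ and scale $m$.

- **(P1)** $|y_t|\le2m^{1/4}$, and $\frac12m\delta(m)\le s^i_t\le2m\delta(m)$ for $i\in J$.
- **(P2)** $d_t\le\delta(m)$.
- **(P3)** $s^i_t\ge m^3$ for $i\notin J$, and $|x^{J^c}_t-z^{J^c}|\le1/m$.

For $N=1$, condition (P3) is empty.

**Lemma 3.** *Let $m$ be large, let (P1)–(P3) hold, and let $[t,t+m]$ be good. Then no block in $J$ is projected during the window. For $i\in J$ and $t\le k\le t+m$,*

$$\tfrac13m\delta(m)\le s^i_k\le4m\delta(m),\qquad \tfrac15g_m\le\gamma(s^i_k)\le4g_m,$$

$$d_k\le(1+4Lg_m)^{k-t}\big(d_t+2Nm^{-1/4}\big)\le C\delta(m),\qquad |\varphi^J(x_k)|\le L(d_k+2/m).\tag{6}$$

*Moreover, (P1) holds at time $t+m$ and scale $2m$.*

*Proof.* The counters outside $J$ stay above $m^3/2$. Those blocks therefore move by at most $m^{5/4}\gamma(m^3/2)\le1/m$, which gives the last inequality in (6). The bounds on the steps follow from those on the counters.

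We prove the rest by induction. Suppose it holds up to time $k-1$. Before the projection at time $k$, the distance from $z^J$ is at most

$$d_t+Nm^{-1/4}+4Lg_m\sum_{j=t}^{k-1}(d_j+2/m)\le d_t+2Nm^{-1/4}+4Lg_m\sum_{j=t}^{k-1}d_j .$$

Inserting the induction hypothesis gives the first bound in (6). This bound is $O(\delta(m))$ because $mg_m$ is bounded. It is thus less than $r_0$, and no projection occurs.

For $t\le j<k$ we have $|\varphi^J(x_j)|^2=o(\delta(m))$ and $\delta(s^i_j)=(1+o(1))\delta(m)$, uniformly. By (5),

$$s^i_k=s^i_t+(k-t)\delta(m)+o(m\delta(m)).$$

This closes the induction. At $k=t+m$, the ratio $s^i_k/(2m\delta(2m))$ lies between $3/4-o(1)$ and $3/2+o(1)$. □

The next lemma says that the iterate can remain at the scale of the noise around any zero, stable or not.

**Lemma 4.** *Let $q<p$. There is $c_0\in(0,1)$ such that the following holds for large $m$. If (P1), (P3) and $d_t\le\rho_m$ hold at time $t$, then with probability at least $c_0$ the window $[t,t+m]$ is good and $d_{t+m}\le\rho_{2m}$.*

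*Proof.* Condition (P2) holds since $\rho_m\le\delta(m)$. Let $w^i_k$ be $\gamma(s^i_k)/g_m$ truncated to $[1/5,4]$. Put $\zeta_k=(w^i_{k-1}\xi^i_k)_{i\in J}$ and

$$X_j=\frac{x^J_t-z^J}{\rho_m}-\frac1{\sqrt m}\sum_{k=t+1}^{t+j}\zeta_k,\qquad 0\le j\le m .$$

By B2, the conditional covariance $\Sigma_k$ of $\zeta_k$ satisfies $\Sigma_k\succeq\lambda I$ and $\operatorname{tr}\Sigma_k\le\theta\lambda$, for constants $\lambda,\theta>0$.

We first bound $\mathrm P(|X_m|\le1/4)$ from below, using a Gaussian barrier familiar from parabolic equations. The function $F(v,x)=v^{-\theta}e^{-|x|^2/v}$ satisfies

$$-\lambda\,\partial_vF+\tfrac12\operatorname{tr}(\Sigma_k\nabla_x^2F)=F\cdot\Big(\frac{\theta\lambda-\operatorname{tr}\Sigma_k}{v}+\frac{2x^T\Sigma_kx-\lambda|x|^2}{v^2}\Big)\ge0 .$$

Let $f=(1+\lambda)^{-\theta}e^{-1/\lambda}$. Fix $v_*\in(0,1)$ so small that $v_*^{-\theta}e^{-1/(16v_*)}\le f/4$, and put $v_j=v_*+\lambda(1-j/m)$.

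On $v_*\le v\le v_*+\lambda$, the derivatives of $F$ up to order three are bounded. By Taylor's formula, each increment of $F(v_j,X_j)$ has conditional mean at least $-Cm^{-3/2}$. Since $|X_0|\le1$, we have $F(v_0,X_0)\ge f$. Hence, for large $m$,

$$\tfrac34f\le\mathrm E\,F(v_*,X_m)\le v_*^{-\theta}\,\mathrm P(|X_m|\le\tfrac14)+\tfrac14f .$$

Thus $\mathrm P(|X_m|\le1/4)\ge v_*^\theta f/2$.

Now let $D_j=(x^J_{t+j}-z^J)/\rho_m-X_j$. On a good window, Lemma 3 gives

$$|D_j|\le4Lg_m\sum_{l<j}\big(|X_l|+|D_l|+1\big).$$

Since $q<p$, we have $mg_m\to0$, so $\max|D_j|\le8Lmg_m(1+\max|X_j|)$. Also $\mathrm E\max|X_j|^2\le C$. With probability tending to one, therefore, the window is good and $|D_m|\le1/4$.

With probability at least $c_0=v_*^\theta f/4$ we obtain a good window and $d_{t+m}\le\rho_m/2$. Finally, $\rho_{2m}/\rho_m\to1/\sqrt2$. □

**Lemma 5.** *For each large $m$ there are an integer $\ell$ and a number $\sigma\in[m\delta(m),m\delta(m)+1]$ with the following property. For all $B,\rho>0$ there is $c>0$ such that, if $s^i_t\le B$ for $i\in J$ and $z\in K$ is $\mathcal F_t$-measurable, then with probability at least $c$:*

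- *for $i\in J$, the triple $(x^i_{t+\ell},s^i_{t+\ell},y^i_{t+\ell})$ is within $\rho$ of $(z^i,\sigma,0)$;*
- *for $i\notin J$ and $t<k\le t+\ell$, we have $|y^i_k|\le1$ and $s^i_k\ge s^i_{k-1}-1$.*

Note that $\ell$ does not depend on $B$. For $\rho\le1$, the conclusion implies (P1) at time $t+\ell$.

*Proof.* First require $|y^i_{t+1}|\le1$ for all $i$, with $\langle y^i_{t+1},y^i_t\rangle\ge0$ for $i\in J$ and $\langle y^i_{t+1},y^i_t\rangle\le0$ for $i\notin J$. By B2.3, this has probability bounded below whatever $y_t$ is. It gives $s^i_{t+1}\le B+1$ for $i\in J$.

Now prescribe the later observations. Outside $J$ they are all zero. For $i\in J$, take a vector $v^i$ with $|v^i|^2=B+4$, and prescribe at times $t+2,t+3,\dots$ the values

$$0,\quad v^i,\quad v^i,\quad 0,\quad (x^i_{t+5}-z^i)/\gamma(1),\quad 0,\quad 0,\ \dots$$

Then $s^i_{t+4}=0$, and afterwards the counter follows the map $s\mapsto s+\delta(s)$. In particular $s^i_{t+5}=1$, so $x^i_k=z^i$ for $k\ge t+6$. Let $t+\ell$ be the first time after $t+4$ at which the counter is at least $m\delta(m)$, and let $\sigma$ be its value. Both depend only on $m$, and $\ell\ge7$ for large $m$.

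The prescribed values are bounded in terms of $B$. In (3), the new state is a Lipschitz function of the old state and the observation, on bounded sets. So the conclusion holds whenever the observations are within a fixed small distance of the prescribed ones. By B2.3, this has probability bounded below. □

**Lemma 6.** *Let $q<p$ and $S,\epsilon,\eta>0$. There is $\ell$ such that the following holds for each $B$ and every power of two $T\ge T_0(B)$. Suppose that at time $t$ the set $J=\{i:s^i_t\le B\}$ is nonempty, and that $s^i_t\ge T^4$ for $i\notin J$. Then, with probability at least $T^{-\eta}$,*

$$\underline s_k>S\quad\text{and}\quad|\varphi^J(x_k)|<\epsilon\qquad\text{for all }t+\ell\le k\le t+T .$$

*Proof.* Take $z$ from Lemma 1 with $x=x_t$. Fix a power of two $m_0$ so large that, for $m\ge m_0$, Lemmas 3–5 apply and the bounds of Lemma 3 imply the two desired inequalities.

Apply Lemma 5 with $m=m_0$ and $\rho=\rho_{m_0}/N$. This defines $\ell$ and costs a probability $c$ independent of $T$. From time $t+\ell$, consider consecutive windows of lengths $m_0,2m_0,\dots,T$.

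As long as these windows are good, the counters outside $J$ exceed $T^4-\ell-6T^{3/2}\ge T^3$. Those blocks move in total by at most $\gamma(T^3)(N\ell+2T^{5/4})\le1/T$. So (P3) holds at the start of each window. Condition (P1) is passed from one window to the next by Lemma 3.

Choose $\beta\in(0,1)$ with $\beta\log_2(1/c_0)\le\eta/2$, and let $m_1$ be the power of two in $[T^\beta,2T^\beta)$. Apply Lemma 4 to each window shorter than $m_1$. With probability at least $T^{-\eta/2}$, they are all good and the last ends with $d\le\rho_{m_1}$.

Given this, the remaining windows are all good with probability at least $1/2$, by Lemma 2. Iterating (6), the distance $d$ at their endpoints is at most

$$\exp\Big(4L\sum_{m\le T}mg_m\Big)\Big(\rho_{m_1}+2N\sum_{m\ge m_1}m^{-1/4}\Big),$$

where $m$ runs over powers of two. Since $mg_m\to0$, the first sum is $o(\log T)$. The bound is therefore $T^{-\beta/4+o(1)}\le\delta(T)$. So (P2) holds at each stage, which justifies the iteration.

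The total probability is at least $cT^{-\eta/2}/2\ge T^{-\eta}$. □

**Proof of Theorem 4.** Fix $S$, and call $t$ *active* if $\underline s_t\le S$. We first show that

$$\text{almost surely, the active times have density zero.}\tag{7}$$

Take $\ell$ from Lemma 6 with $\epsilon=1$ and $\eta=1/2$, and let $M$ be arbitrary. Put $B_0=S$. For $j=1,\dots,N$, choose a power of two $T_j>\max\{M,B_{j-1},T_0(B_{j-1})\}$ and put $B_j=T_j^4$.

At an active time, at most $N-1$ counters exceed $S$. So one of the $N$ intervals $(B_{j-1},B_j)$ contains no counter. Call the least such $j$ the *type* of that time.

Fix $j$. Let $I_t$ indicate that $t$ is active of type $j$. Let $H_t$ indicate that, in addition, $[t+\ell,t+T_j]$ contains no active time. By Lemma 6,

$$\mathrm E[H_t\mid\mathcal F_t]\ge T_j^{-1/2}I_t .$$

Along each residue class modulo $T_j$, the variables $H_t-\mathrm E[H_t\mid\mathcal F_t]$ are bounded martingale differences. Their averages therefore tend to zero.

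If $H_t=H_{t'}=1$ and $t<t'\le t+T_j$, then $t'<t+\ell$. So among any $T_j$ consecutive times, at most $\ell$ have $H_t=1$. It follows that

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}I_t\le T_j^{1/2}\cdot\frac{\ell}{T_j}\le\frac\ell{\sqrt M}.$$

Summing over $j$ and letting $M\to\infty$ proves (7).

Now sum the counter recursion, using (4) and $s^i_T\ge0$. The positive part adds at most $|y_t||y_{t-1}|\mathbf 1\{s^i_t=0\}$ at time $t$. Hence

$$\sum_{t<T}|\varphi^i(x_t)|^2\le s^i_0+b^i_T-\sum_{t=1}^T\mu^i_t+\sum_{t=1}^T\Big(\delta(s^i_{t-1})+L\gamma(\underline s_{t-1})|y_t|^2+|y_t||y_{t-1}|\mathbf 1\{s^i_t=0\}\Big).$$

By S1, almost surely $\sum_{t\le T}\mu^i_t=o(T)$ and $\sum_{t\le T}|y_t|^4=O(T)$. In particular $b^i_T=o(T)$. Since (7) holds for every $S$, the averages of $\delta(s^i_t)$, $\gamma(\underline s_t)^2$ and $\mathbf 1\{s^i_t=0\}$ tend to zero. By the Cauchy–Schwarz inequality, the right side is $o(T)$. □

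## 3. Proof of convergence in probability

From now on $N=1$. By compactness, it suffices to prove Theorems 1 and 2 with $|\varphi(x_t)|$ in place of $\operatorname{dist}(x_t,Z)$. The three lemmas of this section use $p>1$, and they also hold for $q=p$.

Fix $\epsilon\in(0,1)$, on which constants may now depend. Put

$$\Phi=1+\max_K|\varphi|^2,\qquad \kappa=\frac{\epsilon^2}{32\Phi},\qquad m(s)=\Big\lfloor\frac s{4\Phi}\Big\rfloor .$$

**Lemma 7.** *There are $S$ and $C_1$ with the following property. Let $s\ge S$, and let $[t,t+m(s)]$ be a good window containing a time $k$ with $s_k=s$. Throughout the window, the counter lies in $[s/2,2s]$ and the iterate is within $C_1\log^{-p}s$ of $x_k$. If also $|\varphi(x_k)|\ge\epsilon$, then*

$$s_{t+m(s)}\le s_t-\kappa s .$$

*Proof.* Write $m=m(s)$. Move away from $k$ one step at a time, in either direction. If the values of the counter met so far lie in $[s/2,2s]$, the next is at least $s/2-3\sqrt m\ge m^{9/10}$. By (5), it then differs from $s$ by at most $\Phi m+3m^{3/4}\le s/2$.

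The path of the iterate has length at most $\gamma(s/2)\sqrt{C_0}\,m\le C_1\log^{-p}s$.

If $|\varphi(x_k)|\ge\epsilon$, then $|\varphi|\ge\epsilon/2$ along the window for large $s$. By (5),

$$s_{t+m}-s_t\le m\big(\delta(s/2)-\epsilon^2/4\big)+3m^{3/4}\le-\kappa s .\qquad\square$$

Because $p>1$, we can enlarge $S$ so that

$$L\gamma(S)+LC_1\sum_{j\ge0}\log^{-p}\big((1+\kappa)^jS\big)\le\epsilon .\tag{8}$$

We now chain Lemma 7, first forward and then backward in time.

**Lemma 8.** *For $S$ large enough there is $c>0$ such that, if $|\varphi(x_t)|\ge2\epsilon$, then with probability at least $c$ we have $s_k\le S$ for some $t\le k\le t+1+(s_t+1)/\kappa$.*

*Proof.* Assume $s_t>S$. With probability bounded below, $|y_{t+1}|\le1$ and $\langle y_{t+1},y_t\rangle\ge0$. Then $s_{t+1}\le s_t+1$ and $|x_{t+1}-x_t|\le\gamma(S)$.

Put $t_0=t+1$ and $t_{j+1}=t_j+m(s_{t_j})$. Continue as long as $s_{t_j}>S$ and the previous windows $[t_l,t_{l+1}]$ are good. By induction, (8) gives $|\varphi(x_{t_j})|\ge\epsilon$, and on a good window Lemma 7 gives

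$$s_{t_j}/2\le s_{t_{j+1}}\le(1-\kappa)s_{t_j}.$$

The total length of the windows is thus at most $(s_t+1)/\kappa$.

Successive lengths differ by a factor of at most $3$, so each window starts with $|y|\le2m^{1/4}$. By Lemma 2, the probability of meeting a window that is not good is at most $\mathrm E\sum_jC/s_{t_j}\le C/(\kappa S)$. This is less than $1/2$ for large $S$. □

**Lemma 9.** *For each $\beta>0$, all $t$ and all $B>\max\{S,2s_0\}$,*

$$\mathrm P\big(|\varphi(x_t)|\ge2\epsilon,\ s_t\ge B\big)\le C_\beta B^{-\beta}.$$

*Proof.* Let $G$ be the event that, for every $m\ge m(B)$, all windows of length $m$ with left endpoint in $[t-4m/\kappa,t]\cap[0,\infty)$ are good. By Lemma 2 and a union bound, $\mathrm P(G^c)\le C_\beta B^{-\beta}$. We show that $G$ excludes the event in the statement.

Suppose both occur. Put $t_0=t$, $m_j=m(s_{t_j})$ and $t_{j+1}=t_j-m_j$, as long as $t_j\ge m_j$. By induction,

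$$m_0+\dots+m_j\le4m_j/\kappa,\qquad |\varphi(x_{t_j})|\ge\epsilon,\qquad s_{t_{j+1}}\ge(1+\kappa)s_{t_j}.$$

Indeed, the geometric growth of $s_{t_0},\dots,s_{t_j}$ gives the first inequality, and with (8) it gives the second. The first shows that $[t_{j+1},t_j]$ is good. Lemma 7 then gives the third.

Eventually $t_j<m_j$. The first inequality still holds for this $j$, so the window $[0,m_j]$ is good. It contains $t_j$, and Lemma 7 gives $s_0\ge s_{t_j}/2\ge B/2$. This is a contradiction. □

**Proof of Theorem 1(a).** The process $\chi_t=(x_t,s_t,y_t)$ is a Markov chain. Fix $B$. We show that some power of its kernel dominates a fixed nonzero measure, uniformly on $\{s\le B\}$.

Fix $z\in Z$ and a large $m$. By Lemma 5, after $\ell$ steps the chain lies in any prescribed neighbourhood of $\chi^*=(z,\sigma,0)$, with probability bounded below on $\{s\le B\}$.

Let $\Psi(\chi;u_1,u_2,u_3)$ be the state reached from $\chi$ when the next three observations are $u_1,u_2,u_3$. For a small $v\ne0$, the map $\Psi$ is smooth near $(\chi^*;0,v,0)$, since neither the projection nor the positive part acts there. Its differential in $(u_1,u_2,u_3)$ at that point is onto:

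- varying $u_2$ moves $x$ in any direction and leaves $s$ and $y$ fixed;
- varying $u_1$ leaves $y$ fixed and changes $s$ by $-(1+\delta'(\tilde\sigma))\langle v,du_1\rangle$, where $\tilde\sigma\ge\sigma$ is large;
- varying $u_3$ moves $y$ in any direction.

Complete $\Psi$ by $n-1$ linear coordinates to a local diffeomorphism of $\mathbb R^{3n}$, and apply the inverse function theorem with parameter $\chi$. For all $\chi$ near $\chi^*$, the image under $\Psi(\chi;\cdot)$ of Lebesgue measure near $(0,v,0)$ dominates a fixed multiple of Lebesgue measure on a fixed ball. By B2.3, the same is true of the three-step kernel. This proves the claim for the power $\ell+3$.

By (7) and Lemma 12, $\mathrm P(s_t\le B)\to0$. Lemma 9 now gives $\limsup_t\mathrm P(|\varphi(x_t)|\ge2\epsilon)\le C/B$ for all large $B$. □

**Proof of Theorem 1(b).** Let $T$ be a large power of two, and let $U_T$ be the number of $t\le T$ with $|\varphi(x_t)|\ge2\epsilon$. Call such a time *marked* if $s_t<T^\eta$. By Lemma 9, the expected number of unmarked ones is bounded.

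From a marked time $t$, apply Lemma 8 and then Lemma 6 with $B=S$. With probability at least $cT^{-\eta}$, there is no marked time in $[t+D,T]$, where $D=\lceil CT^\eta\rceil$. At most $D$ marked times can have this property, since they all lie less than $D$ before the last one. Hence the expected number of marked times is at most $DT^\eta/c$, and $\mathrm EU_T\le CT^{2\eta}$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $U_T\le T^{3\eta}$ for all large powers of two. Since $U_T$ is monotone and $\eta$ is arbitrary, the result follows. □

## 4. Proof of almost sure convergence

As in [5], we show that the process keeps receiving chances of being captured. Here only a local contraction is available.

Let $z$ be a stable zero. By S5 and differentiability at $z$, there are an inner-product norm $\|\cdot\|\ge|\cdot|$ and constants $\lambda>0$, $0<r\le r_0/2$ such that

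$$\|x-z-g\varphi(x)\|\le(1-\lambda g)\|x-z\|\qquad\text{for }\|x-z\|\le r,\ 0\le g\le r .\tag{9}$$

Let $\mathcal C$ be the event that, as $k\to\infty$, $|x_k-z|=O(\delta(k))$ and $s_k/(k\delta(k))$ stays bounded away from $0$ and $\infty$.

**Lemma 10.** *For large $m$, if (P1) holds at time $t$ and $\|x_t-z\|\le\delta(m)$, then $\mathrm P(\mathcal C\mid\mathcal F_t)\ge1/2$.*

*Proof.* Suppose $[t,t+m]$ is good, so that Lemma 3 applies. Put

$$\hat x_k=x_k+\sum_{j=t+1}^k\gamma(s_{j-1})\xi_j .$$

Then $|\hat x_k-x_k|\le m^{-1/4}$ and $\hat x_k=\hat x_{k-1}-\gamma(s_{k-1})\varphi(x_{k-1})$. By (9),

$$\|\hat x_k-z\|\le(1-\lambda g_m/5)\|\hat x_{k-1}-z\|+Cg_mm^{-1/4}.$$

Iterating gives

$$\|x_{t+m}-z\|\le\big(1-c\log^{-(p-q)}m\big)\delta(m)+Cm^{-1/4}.$$

On the other hand, $\delta(2m)\ge(1-C/\log m)\delta(m)$. Since $p-q<1$, we get $\|x_{t+m}-z\|\le\delta(2m)$ for large $m$.

The hypotheses therefore hold again at time $t+m$ and scale $2m$. By Lemma 2, the consecutive windows of lengths $m,2m,4m,\dots$ are all good with probability at least $1/2$. In that case Lemma 3 gives $\mathcal C$. □

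**Proof of Theorem 2.** By Lemmas 5 and 10, for each $B$ there is $c(B)>0$ such that

$$\mathrm P(\mathcal C\mid\mathcal F_t)\ge c(B)\quad\text{on }\{s_t\le B\}.$$

Taking $t=0$ shows that $x_t\to z$ with positive probability.

If $s_t\le B$ infinitely often, Lévy's law S2 implies that $\mathcal C$ occurs. This is impossible, since $s_t\to\infty$ on $\mathcal C$. Hence $s_t\to\infty$ almost surely.

Fix $\epsilon$, take $S$ from Lemma 8, and let $G_u=\{s_k>S\text{ for all }k\ge u\}$. Almost surely some $G_u$ occurs, and then $\mathrm P(G_u\mid\mathcal F_t)\to1$. But if $t\ge u$ and $|\varphi(x_t)|\ge2\epsilon$, Lemma 8 gives $\mathrm P(G_u\mid\mathcal F_t)\le1-c$. So there are only finitely many such $t$. □

## 5. Proof of asymptotic normality

We follow the plan of [6] and [5]: identify the asymptotic step, and then compare with a linear recursion. Let $q=p$ and $E=\{x_t\to z\}$.

**Lemma 11.** *Almost surely on $E$, $t\gamma(s_t)\to a$.*

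*Proof.* By Lemma 2, almost surely $[0,T]$ is good for all large $T$. Apply (5) from just after the last time in $[0,T]$ at which the counter is below $T^{9/10}$. This gives

$$s_T\le T^{9/10}+3\sqrt T+T\delta(T^{9/10})+3T^{3/4}=O(T\delta(T)).$$

Consequently, for large $t$,

$$\gamma(s_t)\ge c/t,\qquad\delta(s_t)\ge\delta(t).\tag{10}$$

We next show that $\mathcal C$ holds almost surely on $E$. Put $W_t=\|x_t-z\|^2$, and consider the conditions

$$s_t\ge S',\qquad\delta(s_t)/4<\|x_t-z\|\le r .\tag{11}$$

Under (11), the next step is projected with probability $O(\gamma(s_t)^2)$. Using (9) and $\gamma(s)=o(\delta(s)^2)$, we obtain, for large $S'$,

$$\mathrm E[W_{t+1}\mid\mathcal F_t]\le(1-\lambda\gamma(s_t))^2W_t+C\gamma(s_t)^2\le e^{-\lambda\gamma(s_t)}W_t .$$

Fix $u$. The process $W_t\exp(\lambda\sum_{k=u}^{t-1}\gamma(s_k))$, $t\ge u$, stopped when (11) first fails, is a nonnegative supermartingale. It is therefore almost surely bounded. If (11) never failed, (10) would make $W_t$ decay as a power of $t$, while $W_t>\delta(t)^2/16$ for large $t$. So (11) fails infinitely often.

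We know that $s_t\to\infty$. On $E$ it follows that $\|x_t-z\|\le\delta(s_t)/4$ infinitely often.

At each such time, with probability bounded below, $|y_{t+1}|\le1$ and $\langle y_{t+1},y_t\rangle\ge0$. In that case $s_{t+1}\le s_t+1$ and the iterate moves by at most $\gamma(s_t)$. By S2, on $E$ there are infinitely many $t$ with

$$|y_t|\le1,\qquad\|x_t-z\|\le\delta(s_t)/2 .$$

For large such $t$, Lemma 10 applies with $m=\lceil s_t/\delta(s_t)\rceil$. By Lévy's law, $\mathcal C$ occurs.

On $\mathcal C$ we have $\delta(s_l)\sim\delta(l)$ and $|\varphi(x_l)|^2=o(\delta(l))$. Applying (5) in $[0,T]$ from the time $\lceil T^{19/20}\rceil$ gives $s_T\sim T\delta(T)$. Since $q=p$, this means $\gamma(s_T)\sim a/T$. □

**Proof of Theorem 3.** Let $a_t=\min\{t\gamma(s_{t-1}),2a\}$. Starting from zero, define

$$w_t=(I-A/t)w_{t-1}-a_t\xi_t/t,\qquad \bar w_t=(I-A/t)\bar w_{t-1}-a\xi_t/t .$$

By S5, in a suitable inner-product norm $\|I-A/t\|\le1-\alpha/t$ for large $t$, with $\alpha>1/2$. Hence $\|\prod_{j=k+1}^t(I-A/j)\|\le C(k/t)^\alpha$ and $\mathrm E|w_t|^2\le C/t$.

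By S6, $\sqrt t\,\bar w_t\xrightarrow{d}\mathrm N(0,V)$. For fixed $u$, the contribution of $\xi_1,\dots,\xi_u$ tends to zero, and the rest is independent of $\mathcal F_u$. So the limit also holds conditionally on any event of $\mathcal F_u$ of positive probability. By approximation, it holds conditionally on $E$.

Next, $\sqrt t\,(w_t-\bar w_t)$ is a sum of martingale differences whose conditional variances add up to at most

$$Ct^{1-2\alpha}\sum_{k\le t}k^{2\alpha-2}(a_k-a)^2 .$$

This tends to zero on $E$, by Lemma 11. By S3, $\sqrt t\,(w_t-\bar w_t)\to0$ in probability on $E$.

Finally, let $\Delta_t=x_t-z-w_t$ and $1/2<\alpha'<\alpha$. On $E$ the projection is eventually inactive, and $a_t\varphi(x_{t-1})=A(x_{t-1}-z)+o(|x_{t-1}-z|)$. Thus, for each $\epsilon>0$ and all large $t$,

$$\|\Delta_t\|\le(1-\alpha'/t)\|\Delta_{t-1}\|+\epsilon|w_{t-1}|/t .$$

It follows that, on $E$,

$$\sqrt t\,\|\Delta_t\|\le o(1)+C\epsilon\,t^{1/2-\alpha'}\sum_{k\le t}k^{\alpha'-1}|w_{k-1}| .$$

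The last term has expectation at most $C\epsilon$. So $\sqrt t\,\Delta_t\to0$ in probability on $E$, and Slutsky's theorem completes the proof. □

## 6. Proof of the impossibility result

**Proof of Theorem 5.** Each step is either zero or has a conditional density before projection. So almost surely $x_u\ne0$ for all $u$. Fix $u$, and for $t\ge u$ put

$$Q_t=\prod_{k=u}^{t-1}(1-\mathrm i\omega\gamma_k),\qquad M_t=x_u-\sum_{k=u+1}^t\frac{\gamma_{k-1}}{Q_k}\,\xi_k .$$

If $|x_k|<1$ for all $k\ge u$, then $x_t=Q_tM_t$, and hence $|x_t|\ge|M_t|$.

The coefficients in $M_t$ are predictable, and

$$\frac{\omega^2\gamma_{k-1}^2}{|Q_k|^2}=\frac1{|Q_{k-1}|^2}-\frac1{|Q_k|^2}.$$

So $M_t$ is a martingale bounded in $L^2$. Its increments are conditionally rotation invariant, and $\log|\cdot|$ is subharmonic in the plane. Conditionally on $\mathcal F_u$, the process $\log|M_t|$ is therefore a submartingale whose positive part is bounded in $L^1$. It has a finite limit, so $\lim M_t\ne0$ almost surely. Since $u$ is arbitrary, $\mathrm P(x_t\to0)=0$.

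Moreover, $\langle x,\varphi(x)\rangle\ge0$ on $K$, which gives

$$\mathrm E[|x_t|^2\mid\mathcal F_{t-1}]\le|x_{t-1}|^2+C\gamma_{t-1}^2 .$$

By S4, $|x_t|$ converges on $\{\sum\gamma_t^2<\infty\}$. The limit is positive by the first part. □

## 7. Some standard results

Below, $(\zeta_j)$ denotes a martingale difference sequence.

**S1 (Burkholder's inequality and the strong law [10]).** For $\alpha\ge2$,

$$\Big\|\max_{k\le m}\Big|\sum_{j\le k}\zeta_j\Big|\Big\|_{L^\alpha}\le C_\alpha\Big(\sum_{j\le m}\|\zeta_j\|_{L^\alpha}^2\Big)^{1/2}.$$

If $\sup_j\mathrm E|\zeta_j|^2<\infty$, then $\sum_{j\le T}\zeta_j=o(T)$ almost surely.

**S2 (Lévy [10]).** For $G\in\mathcal F_\infty$, $\mathrm P(G\mid\mathcal F_t)\to\mathbf 1_G$ almost surely. Events $G_t\in\mathcal F_t$ occur infinitely often, almost surely on $\{\sum_t\mathrm P(G_t\mid\mathcal F_{t-1})=\infty\}$.

**S3 (Chebyshev's inequality for a stopped martingale).**

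$$\mathrm P\Big(\Big|\sum_{j\le m}\zeta_j\Big|\ge\epsilon,\ \sum_{j\le m}\mathrm E[|\zeta_j|^2\mid\mathcal F_{j-1}]\le v\Big)\le v/\epsilon^2 .$$

**S4 (Robbins and Siegmund [23]).** Let $W_t,v_t\ge0$ be adapted, with $\mathrm E[W_{t+1}\mid\mathcal F_t]\le W_t+v_t$. Then $W_t$ converges almost surely on $\{\sum v_t<\infty\}$.

**S5 (Lyapunov).** If all eigenvalues of $A$ have real part greater than $\alpha$, there is an inner product for which $(x,Ax)\ge\alpha(x,x)$ for all $x$.

**S6 (Linear stochastic approximation [15]).** Let the $\xi_t$ be i.i.d. and centred, with covariance $S_\xi$. Let all eigenvalues of $A$ have real part greater than $1/2$. If $\bar w_t=(I-A/t)\bar w_{t-1}-a\xi_t/t$, then $\sqrt t\,\bar w_t\xrightarrow{d}\mathrm N(0,V)$, with $V$ as in Theorem 3.

The last fact is a standard consequence of the splitting construction of Athreya and Ney [1] and Nummelin [16].

**Lemma 12.** *Let $(\chi_t)$ be a homogeneous Markov chain on a Borel subset of a Euclidean space. Suppose that $P^h(\chi,\cdot)\ge c\nu$ for all $\chi$ in a set $D$, where $c>0$ and $\nu$ is a probability measure. If the visits to $D$ almost surely have density zero, then $\mathrm P(\chi_t\in D)\to0$.*

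*Proof.* Start a trial at the first visit to $D$, and each later trial at the first visit at least $h$ steps after the previous start. By splitting, each trial succeeds with probability $c$, independently of the past. On success, the state $h$ steps later is drawn from $\nu$.

The ends of the successful trials form a delayed, possibly terminating, renewal process of density zero. So either it is almost surely empty or its gaps have infinite mean. By the renewal theorem [7], the probability $u_t$ of a renewal at time $t$ tends to zero.

A trial starts at time $k$ with probability $u_{k+h}/c$. The event $\chi_t\in D$ requires a start in $(t-h,t]$, so its probability tends to zero. □
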